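# How Many Bits of Prediction Does Online Unrelated Machine Load Balancing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a prediction must be to give a prescribed competitive ratio for online load balancing on $m$ unrelated machines. Li and Xian (2021) obtained a randomized $O\left(\frac{\log\log m}{\log\log\log m}\right)$-competitive algorithm from $O(m\log m)$ predicted bits. First, we show that $O_\epsilon(m)$ bits suffice for a *deterministic $(2+\epsilon)$-competitive* algorithm, which remains $O_\epsilon(\log m)$-competitive under arbitrary predictions. Second, we find the rest of the trade-off. With $1\le B\le m$ bits the optimal ratio is $\Theta(\log(2+m/B))$, while for every fixed ratio in $(1,2)$ the optimal length is $\Theta(m\log m)$. Finally, we consider stateless rules, which, like proportional allocation, treat each job without looking at the others. For these, ratio $c$ takes $\Theta\left(\frac{m\log\log m}{c}\right)$ bits throughout the range $2+\epsilon\le c\le(\log m)^{1-\epsilon}$. The upper bound is integral and holds for all arrival orders at once. The lower bound holds even for fractional rules.

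## 1. Introduction

In online load balancing on unrelated machines, jobs arrive one at a time. Job $j$ takes time $p_{i,j}$ on machine $i$, and it must be placed on one of the $m$ machines before the next job is seen. The objective is the makespan, that is, the largest load of a machine. With no information about the future, the optimal competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997). Offline, rounding the natural linear program gives a factor of 2 (Lenstra et al., 1990).

Lattanzi et al. (2020) showed that a short prediction closes much of this gap. In the restricted assignment setting, they predict one weight per machine, split each job in proportion to the weights, and round the result online. Li and Xian (2021) extended the prediction to unrelated machines using two numbers per machine. They also gave rounding algorithms with ratios $O\left(\frac{\log m}{\log\log m}\right)$ (deterministic) and $O\left(\frac{\log\log m}{\log\log\log m}\right)$ (randomized). Cohen and Panigrahi (2023) then showed that one number per machine suffices for the fractional step.

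Both rounding ratios match lower bounds of Lattanzi et al., so no better general-purpose rounding algorithm exists. To our knowledge they are still the best integral ratios known from per-machine predictions. The lower bounds, however, concern a rounding algorithm that receives no prediction of its own. They leave open what a short prediction can achieve.

**Length of Predictions** Li and Xian proposed to measure a prediction by its number of bits, since this governs how many samples are needed to select a good one. Their prediction has $O(m\log m)$ bits, however many jobs there are. This measure raises two questions. Can so short a prediction recover the offline factor of 2? And how short can a prediction be for a given ratio?

### 1.1. Our Results

**The Offline Ratio from a Constant Number of Bits per Machine** We give a deterministic $(2+\epsilon)$-competitive algorithm that reads $O_\epsilon(m)$ bits (Theorem 2.1). Compared with Li and Xian, the ratio becomes constant, no randomness is used, and the prediction is shorter by a factor of $\log m$.

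The algorithm consists of two greedy procedures, one fractional and one integral. The prediction mainly supplies *head starts*, which are fictitious initial loads. Both procedures are monotone in their head starts, so we can raise the head start of an overloaded machine and rerun until nothing is overloaded. An exponential potential then shows that the head starts sum to $O_\epsilon(m)$.

**The Trade-off between Length and Ratio** With $B\le m$ bits, the optimal ratio is $\Theta(\log(2+m/B))$ (Theorem 2.2). In particular, linear length is necessary for any constant ratio. For a fixed ratio between 1 and 2 the optimal length is $\Theta(m\log m)$ (Theorem 2.3). Thus the length jumps at the ratio 2, regardless of running time.

**Stateless Rules** The prediction above depends on the arrival order. Proportional allocation does not: the split of a job is a function of that job and the prediction alone. We call such a rule *stateless*. We give a stateless *integral* rule with ratio $2+\epsilon$ and $O_\epsilon(m\log\log m)$ bits. More generally, ratio $c$ needs only $O_\epsilon\left(\frac{m\log\log m}{c}\right)$ bits (Theorem 2.4). The guarantee survives reordering and deleting jobs, and a fallback makes it degrade logarithmically in the number of unforeseen jobs (Corollary 2.5).

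We prove a matching lower bound for all stateless rules, including fractional ones (Theorem 2.6). Hence no system of weights, dual prices or other static parameters reaches a constant ratio with $o(\log\log m)$ bits per machine.

We note two limitations. First, the rounding part of our predictions describes the instance itself and not a distribution that generated it. This is unavoidable for a constant ratio: if each of $m$ unit jobs may use two random machines, every online algorithm loses $\Omega(\log\log m)$ even when it knows the distribution (Azar et al., 1999). Second, we do not settle the intermediate model in which the prediction ignores the order but the algorithm keeps state. There our results place the length for ratio $2+\epsilon$ between $\Omega(m)$ and $O_\epsilon(m\log\log m)$.

### 1.2. Related Work

Proportional allocation is due to Agrawal et al. (2018), and its learnability was studied by Lavastida et al. (2020). Our stateless scheme starts from the exponentiated variant of Cohen and Panigrahi (2023). Bansal et al. (2026) obtain ratio $O(\log\log m)$ for graph balancing under known i.i.d. arrivals. Offline, Baba et al. (2026) and Schieber et al. (2026) get ratio $1+\epsilon$ from the positions of the long jobs. Our upper bound in Theorem 2.3 rests on the same observation.

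Our first model is that of advice complexity. For unrelated machines and $n$ jobs, Boyar et al. (2016) achieve ratio $1+\epsilon$ with $O\big((\frac4\epsilon\log n+2)^m\log n\big)$ bits. For online bipartite matching, linear advice gives ratio $1-\epsilon$ (Dürr et al., 2016), and optimality costs a further logarithmic factor (Miyazaki, 2014). The lower bound of Theorem 2.3 is Miyazaki's argument. That of Theorem 2.2 repeats the construction of Azar et al. (1995) on disjoint groups, in the spirit of Mikkelsen (2016). The stateless model is the coordination complexity of Cummings et al. (2016), who proved bounds of $\Omega(m)$ and $O(m\log n)$ for approximate many-to-one matching with $m$ goods.

We also borrow several tools. Raising parameters until nothing is overloaded is the idea behind ascending auctions (Demange et al., 1986). The exponential potential comes from Aspnes et al. (1997), and the slots in Section 3.2 come from Shmoys and Tardos (1993). Storing a hash function with a few corrections is familiar from perfect hashing (Belazzougui et al., 2009). Section 6 removes correlations by conditioning on random coordinates, as in Montanari (2008) and Raghavendra and Tan (2012).

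## 2. Preliminaries and Formal Statements of Our Results

### 2.1. Problem Definition and Notations

The machines are $M=[m]$, the jobs form a set $J$, and $p_{i,j}\in(0,\infty]$. The optimum integral makespan is $\mathrm{OPT}$. A *unit job with set $S$* has size 1 on the machines of $S$ and $\infty$ elsewhere.

A fractional assignment $x\ge0$ satisfies $\sum_i x_{i,j}=1$ for every $j$, and gives machine $i$ the load $L_i=\sum_j p_{i,j}x_{i,j}$. An instance is *$(T,P)$-feasible* if some fractional assignment $x^*$ has all loads at most $T$ and uses only pairs with $p_{i,j}\le P$. Let $T^*$ be the least $T$ for which the instance is $(T,T)$-feasible. It can be computed in polynomial time, and $T^*\le \mathrm{OPT}\le 2T^*$ (Lenstra et al., 1990).

The notation $O_\epsilon$ hides factors that depend only on $\epsilon$, and $m$ is assumed large in terms of $\epsilon$. We write $\log$ for $\log_2$ and $y^+$ for $\max\{y,0\}$. Running times are for fixed $\epsilon$ and count operations on reals, including $\exp$ and $\ln$.

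### 2.2. Prediction Schemes

A *scheme with $B$ bits* has two parts. A *predictor* maps the input sequence to one of at most $2^B$ strings, and an online algorithm reads this string before the first job arrives. The algorithm may use private randomness. The scheme is $c$-competitive if the expected makespan is at most $c\cdot\mathrm{OPT}$ on every input. The length $B$ may not depend on the number or sizes of the jobs, and no estimate of $\mathrm{OPT}$ is given for free.

**Theorem 2.1.** *For every $\epsilon>0$ there is a deterministic $(2+\epsilon)$-competitive scheme with $O_\epsilon(m)$ bits. The predictor and the algorithm run in polynomial time. Given an arbitrary string, the algorithm is $O_\epsilon(\log m)$-competitive.*

**Theorem 2.2.** *For $1\le B\le m$, the optimal ratio of a scheme with $B$ bits is $\Theta(\log(2+m/B))$. The upper bound is deterministic and runs in polynomial time. The lower bound holds for randomized and for fractional algorithms on unit jobs.*

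**Theorem 2.3.** *For every fixed $c\in(1,2)$, the optimal length of a $c$-competitive scheme, deterministic or randomized, is $\Theta(m\log m)$.*

The predictor in Theorem 2.3 uses an optimum schedule and is not efficient.

### 2.3. Stateless Schemes

Here jobs have distinct names in $[U]$, so that identical jobs can be told apart. As in Assumption 3 of Li and Xian (2021), the scale is known: a number $T$ is public, and the instance is $(T,T)$-feasible.

In a *stateless scheme* the predictor sees only the set of jobs. A *rule* maps the string, the name of a job $j$ and its vector $(p_{i,j})_i$ to a machine. A fractional or randomized rule returns a distribution over machines. The scheme has *ratio $c$* if every expected load is at most $cT$.

**Theorem 2.4.** *For $\epsilon>0$ and $2+\epsilon\le c\le\log m$, there is a stateless scheme of ratio $c$ with*
$$O_\epsilon\left(\frac{m\log\log m}{c}+\log m\cdot\log(mU)\right)$$
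*bits. Its rule is deterministic and integral, and its predictor runs in expected polynomial time.*

**Corollary 2.5.** *Let the prediction of Theorem 2.4 be computed for $J$. Suppose the actual input consists, in any order, of a subset of $J$ and $\Delta$ new jobs, where the new jobs alone have optimum at most $T$. A deterministic online algorithm that does not know $\Delta$ achieves makespan at most $cT+(c+1)T\log_{3/2}(2\Delta+1)$.*

**Theorem 2.6.** *For $\epsilon>0$, $1\le c\le(\log m)^{1-\epsilon}$ and $U\ge m^4$, every stateless scheme of ratio $c$ needs $\Omega_\epsilon\left(\frac{m\log\log m}{c}\right)$ bits. This holds for fractional rules on unit jobs.*

The two bounds match when, for example, $m^4\le U\le 2^{\sqrt m}$.

### 2.4. The Raising Procedure

We use the following procedure three times. An assignment method has a vector $a$ of non-negative integer parameters, and each coordinate has a load and a limit.

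> **Algorithm 1** The raising procedure
>
> 1. $a\leftarrow 0$
> 2. **while** the method, run on the whole input with parameters $a$, leaves some coordinate above its limit **do**
> 3. $\qquad$ add 1 to the parameter of one such coordinate

In each case, a raise lowers the load of its own coordinate only slightly and lowers no other load. So a coordinate that has ever been raised stays near its limit or above it. We combine this with an inequality valid for all $a$. The resulting bound on $a$ holds throughout the procedure, and therefore also proves termination.

To write sparse vectors we use *gap coding*. A sorted list of at most $w$ numbers from $[H]$ takes $O(w\log(2+H/w)+1)$ bits: encode each gap $g\ge0$ with $O(\log(2+g))$ bits and apply concavity.

**Organization** Section 3 proves Theorem 2.1, and Section 4 proves Theorems 2.2 and 2.3. The stateless upper and lower bounds are in Sections 5 and 6.

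## 3. $(2+\epsilon)$-Competitive Deterministic Algorithm with $O_\epsilon(m)$ Bits

Until Section 3.4, we assume that the instance is $(1,P)$-feasible for a known $P$, with witness $x^*$. Let $M_j=\{i:p_{i,j}\le P\}$.

### 3.1. Fractional Assignment with Head Starts

Fix $\epsilon\in(0,1/2]$. Machine $i$ has a *level* $h_i$, which starts at $\epsilon a_i$ and grows with its load. When job $j$ arrives, we find the unique $\theta$ for which the numbers
$$x_{i,j}=\frac{\left(\theta-\epsilon^{-1}\ln p_{i,j}-h_i\right)^+}{p_{i,j}},\qquad i\in M_j,$$
sum to 1, and we assign $j$ accordingly. The new level of $i\in M_j$ is
$$h_i'=\max\{h_i,\ \theta-\epsilon^{-1}\ln p_{i,j}\}.\tag{1}$$

**Lemma 3.1.** *Let $\Lambda>1+2\epsilon$ and $\gamma=e^{\epsilon(\Lambda-1-2\epsilon)}-1$. Algorithm 1, with limit $\Lambda$ on every load, terminates with $\sum_i a_i\le \frac{m}{\epsilon\gamma}$.*

*Proof.* Increasing the levels before a job arrives cannot decrease $\theta$, so by (1) it cannot decrease any new level. Hence the final levels $H_i=\epsilon a_i+L_i$ are non-decreasing in $a$. A raise of $a_i$ thus lowers $L_i$ by at most $\epsilon$ and lowers no other load. Throughout the procedure, therefore,
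$$a_i>0\ \Longrightarrow\ L_i\ge\Lambda-\epsilon.\tag{2}$$

Now fix any $a$ and consider job $j$. By (1), we have $p_{i,j}e^{\epsilon h_i'}\ge e^{\epsilon\theta}$ for all $i\in M_j$, with equality when $x_{i,j}>0$. By convexity,
$$\sum_i\left(e^{\epsilon h_i'}-e^{\epsilon h_i}\right)\le\epsilon\sum_i x_{i,j}p_{i,j}e^{\epsilon h_i'}=\epsilon e^{\epsilon\theta}\le\epsilon\sum_i x^*_{i,j}p_{i,j}e^{\epsilon H_i}.$$
Summing over the jobs gives $\sum_i(e^{\epsilon H_i}-e^{\epsilon^2a_i})\le\epsilon\sum_ie^{\epsilon H_i}$, that is,
$$\sum_i e^{\epsilon^2a_i}\left((1-\epsilon)e^{\epsilon L_i}-1\right)\le0.$$
A term with $a_i=0$ is at least $-\epsilon$. By (2) and $1-\epsilon\ge e^{-\epsilon-\epsilon^2}$, a term with $a_i>0$ is at least $\gamma e^{\epsilon^2a_i}\ge\gamma\epsilon^2a_i$. So $\gamma\epsilon^2\sum_ia_i\le\epsilon m$. □

### 3.2. From Machines to Bins

Integral greedy assignment need not be monotone when jobs have different sizes. We therefore replace each machine $i$ by *bins* $(i,1),(i,2),\dots$, in which only the number of jobs matters.

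A *splitting* distributes each $x_{i,j}$ among the bins of $i$, in proportions determined by $p_{i,j}$ and a *description* of machine $i$. This produces a fractional assignment $z$ of jobs to bins. The *mass* of bin $b$ is $\nu_b=\sum_jz_{b,j}$. Integer capacities $N_b$ are *$(\epsilon,\kappa)$-slack* if
$$N_b\ge(1+\epsilon)\nu_b+\kappa r^2\qquad\text{for every bin } b=(i,r).\tag{3}$$
An integral assignment is *valid* if it uses only pairs with $z_{b,j}>0$ and respects the capacities.

**Lemma 3.2.** *Let $x$ have loads $L_i$ and use only pairs with $p_{i,j}\le P$.*

*(a) Let $\epsilon\le1/5$, and suppose all $L_i\le2P/\epsilon$. For some $\kappa=\kappa(\epsilon)>0$, there are a splitting with descriptions of $O_\epsilon(1)$ bits and $(\epsilon,\kappa)$-slack capacities such that every valid assignment gives machine $i$ load at most $(1+O(\epsilon))(L_i+P)$.*

*(b) For every $\kappa\ge1$, there are a splitting with empty descriptions and $(1,\kappa)$-slack capacities such that every valid assignment gives machine $i$ load $O(L_i+\kappa P)$.*

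*Proof.* Fix $i$, and take $\epsilon=1$ in part (b). Let $q_s=P(1+\epsilon)^{-s}$ for $s\ge0$. Job $j$ has *class* $s$ if $q_{s+1}<p_{i,j}\le q_s$. Let $\mu_s$ be the sum of $x_{i,j}$ over class $s$, so that $\sum_s\mu_sq_s\le(1+\epsilon)L_i$.

For (b), send class $s$ to bin $s+1$, with capacity $\lceil2\mu_s+\kappa(s+1)^2\rceil$. The load is at most $\sum_s(2\mu_s+\kappa(s+1)^2+1)q_s=O(L_i+\kappa P)$.

For (a), choose $s_0=s_0(\epsilon)$ with $\sum_{s\ge s_0}((s+1)^2+1)(1+\epsilon)^{-s}\le\epsilon$. For each $s<s_0$, the description contains the least positive multiple $\hat\mu_s$ of $\epsilon^2$ that is at least $\mu_s$. These numbers are $O_\epsilon(1)$ because $L_i\le 2P/\epsilon$, so the description has $O_\epsilon(1)$ bits.

*Classes $s<s_0$.* Starting from 0, lay out consecutive intervals of lengths $(1+2\epsilon)\hat\mu_s$ in order of $s$. Let $R$ be their total length rounded up, so $R\le R_0$ for some $R_0=R_0(\epsilon)$. Bin $r\le R$ is the slot $[r-1,r)$ and has capacity 1. Each class is split in proportion to the overlaps of its interval with the slots. Each slot then has mass at most $\frac1{1+2\epsilon}$, so $N_b-(1+\epsilon)\nu_b\ge\epsilon/3$.

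A job in slot 1 has size at most $P$. A job in slot $r\ge2$ has size at most $q_s$ for every class $s$ that overlaps slot $r-1$, and that slot is fully covered. So the jobs in the slots have total size at most $P+(1+2\epsilon)\sum_{s<s_0}\hat\mu_sq_s$.

*Classes $s\ge s_0$.* Send class $s$ to bin $r=R+1+s-s_0$, with capacity $\lceil(1+\epsilon)\mu_s+(s+1)^2\rceil$. Note that $r\le(R_0+1)(s+1)$.

Condition (3) now holds for all bins with $\kappa=\frac{\epsilon}{3(R_0+1)^2}$. Since $\sum_s\epsilon^2q_s\le2\epsilon P$, the load is at most
$$P+(1+2\epsilon)\big((1+\epsilon)L_i+2\epsilon P\big)+\epsilon P=(1+O(\epsilon))(L_i+P).\qquad\square$$

### 3.3. Rounding with Head Starts

Suppose that $z$ is revealed online and that the capacities are $(\epsilon,\kappa)$-slack, with $\epsilon\le1$. Only the predictor needs to know the capacities. The algorithm receives integer head starts $a_b\ge0$, finitely many of which are nonzero.

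> **Algorithm 2** Rounding with head starts
>
> 1. $Q_b\leftarrow a_b$ for every bin $b$
> 2. **for** each arriving job $j$ **do**
> 3. $\qquad Q_b\leftarrow Q_b-(1+\epsilon)z_{b,j}$ for every bin $b$
> 4. $\qquad$ among the bins $b=(i,r)$ with $z_{b,j}>0$, choose one minimizing $W_b=r^{-2}e^{\epsilon Q_b}$, breaking ties by a fixed order
> 5. $\qquad$ assign $j$ to this bin and add 1 to its $Q_b$

Let $n_b$ be the number of jobs that bin $b$ receives.

**Lemma 3.3.** *Algorithm 1, with limit $N_b$ on $n_b$, terminates with*
$$\sum_{b=(i,r)}r^2a_b\le\frac{2m}{\epsilon\,(e^{\epsilon\kappa}-1-\epsilon\kappa)}.$$

*Proof.* Compare two runs with head starts $a\ge a'$ and states $Q$ and $Q'$. The vector $Q-Q'$ is always integral, and we claim that it stays non-negative. Step 3 does not change it. Suppose the second run chooses $b$. If $Q_b\ge Q'_b+1$, the claim is preserved. If $Q_b=Q_b'$, then $W_b$ is the same in both runs, while every other $W$-value is at least as large in the first run. So the first run also chooses $b$.

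It follows that $(a_b+n_b)_b$ is non-decreasing in $a$. A raise of $a_b$ therefore lowers $n_b$ by at most 1 and lowers no other count. We raise $a_b$ only when $n_b\ge N_b+1$. Hence $a_b>0$ implies $n_b\ge N_b$ throughout the procedure. By (3), such a bin ends the run with
$$Q_b=a_b+n_b-(1+\epsilon)\nu_b\ge a_b+\kappa r^2.\tag{4}$$

Next we show that no job increases $\Phi=\sum_bW_b$. Take the values $W_b$ after Step 3, and let $W$ be the minimum found in Step 4. Step 3 decreased $\Phi$ by
$$\sum_bW_b\left(e^{\epsilon(1+\epsilon)z_{b,j}}-1\right)\ge\epsilon(1+\epsilon)W.$$
Step 5 increases it by $(e^\epsilon-1)W\le\epsilon(1+\epsilon)W$.

Initially, the bins with $a_b=0$ contribute at most $m\sum_rr^{-2}\le2m$ to $\Phi$. Comparing the initial and final values of $\Phi$ and using (4), we get
$$\sum_{b:\,a_b>0}e^{\epsilon a_b}\cdot\frac{e^{\epsilon\kappa r^2}-1}{r^2}\le2m.$$
Finally, $e^{\epsilon a_b}\ge\epsilon a_b$, and the power series gives $(e^{ur^2}-1)/r^2\ge r^2(e^u-1-u)$ for $u>0$. □

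The three lemmas combine as follows.

**Lemma 3.4.** *For $(1,P)$-feasible instances with $P$ known, there are deterministic polynomial-time schemes with the following guarantees.*

*(a) If $\epsilon\le1/5$ and $P\in[\epsilon,1]$: makespan $(1+O(\epsilon))(1+P)$ with $O_\epsilon(m)$ bits.*

*(b) If $P=1$ and $\kappa\ge4$: makespan $O(\kappa)$ with $O(\kappa e^{-\kappa/2}m+1)$ bits.*

*Proof.* The predictor computes the machine head starts, which determine $x$. It then computes the descriptions, which determine $z$, and finally the bin head starts. With these, the algorithm performs all three steps on each job as it arrives, and its assignment is valid.

We list the nonzero head starts by gap coding their machines and writing their values and bin numbers in unary. If $w$ bounds the sums in Lemmas 3.1 and 3.3, this takes $O(w\log(2+m/w)+1)$ bits.

For (a), take $\Lambda=1+3\epsilon$ and use Lemma 3.2(a). Then $w=O_\epsilon(m)$. For (b), use Lemma 3.1 with $\epsilon=1/2$ and $\Lambda=\kappa$, followed by Lemma 3.2(b) and Lemma 3.3 with $\epsilon=1$. Then $w=O(e^{-\kappa/2}m)$. □

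### 3.4. Unknown Scale and Wrong Predictions

The value $T^*$ may need arbitrarily many bits. It is enough to predict its logarithm modulo a small number.

**Lemma 3.5.** *Let $V$ stand for either $T^*$ or $\mathrm{OPT}$, and let $c\ge1$ and $\epsilon\le1/2$. Suppose a deterministic scheme, when told any $T\ge V$, has makespan at most $cT$. With $O_\epsilon(\log\log m)$ more bits we obtain a $(1+O(\epsilon))c$-competitive scheme that is not told $T$. It is $O(\epsilon^{-1}\log m)$-competitive under every string.*

*Proof.* The deterministic algorithm of Aspnes et al. (1997) is $(\rho/2)$-competitive for some $\rho=O(\log m)$. If $c>\rho$ we simply use it. Otherwise we simulate it on the whole input, and let $A_j$ be its makespan after job $j$.

Let $T$ be the least integer power of $1+\epsilon$ with $T\ge V$. Let $R$ be the least such power with $R\ge\frac{\rho}{c\epsilon}$, so that $R\ge1/\epsilon$. The extra bits give $\log_{1+\epsilon}T$ modulo $\log_{1+\epsilon}R$. This determines the set $\{TR^k:k\in\mathbb Z\}$. Let $T_j$ be its least element that is at least $A_j/\rho$. Jobs with the same $T_j$ form an *epoch*.

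In each epoch we start a fresh copy of the given algorithm with scale $T_j$, always using the same string. We follow this copy as long as it returns a machine and its own makespan stays at most $cT_j$. If that fails, we follow the simulation for the rest of the epoch.

Since $A_j\le\frac\rho2\mathrm{OPT}\le\rho T$, we always have $T_j\le T$. The predictor computes the string for the jobs of the epoch with scale $T$, so that copy never fails. The earlier copies add at most $cT/(R-1)\le2\epsilon cT$ to any load. Jobs that follow the simulation belong to earlier epochs, so they add at most $\rho T/R\le\epsilon cT$. The makespan is at most $(1+3\epsilon)cT$.

Under an arbitrary string, let $A$ be the final simulated makespan. Every scale used is at most $RA/\rho\le\frac{2A}{c\epsilon}$, and different scales differ by a factor of at least 2. So the makespan is at most $(4/\epsilon+1)A$. □

*Proof of Theorem 2.1.* Given $T\ge T^*$, divide all sizes by $T$ and apply Lemma 3.4(a) with $P=1$. Then apply Lemma 3.5 with $V=T^*$ and rescale $\epsilon$. □

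## 4. Other Competitive Ratios: Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* For the upper bound, if $B\le\sqrt m$ we use the algorithm of Aspnes et al. Otherwise we apply Lemmas 3.4(b) and 3.5 with $\kappa=C\log(2+m/B)$ for a large constant $C$. The total length is then at most $B$.

For the lower bound, take a $c$-competitive scheme. Replacing its assignments by their expectations, we may assume that it is deterministic and fractional. Let $k=\lfloor2c\rfloor+1$, and form $G=\lfloor m/2^k\rfloor$ disjoint groups of $2^k$ machines.

View each group as the leaves of a complete binary tree, and select one leaf in it. Let $S_t$ be the set of leaves below the depth-$t$ ancestor of the selected leaf. The groups are served one after another. In round $t=0,\dots,k-1$ of a group, $|S_t|/2$ unit jobs with set $S_t$ arrive. Placing them on $S_t\setminus S_{t+1}$ shows that $\mathrm{OPT}=1$.

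Fix a string and the leaves selected in earlier groups. Round $t$ raises the average load of $S_t$ by $1/2$. By always descending to the more loaded half, we find a leaf whose selection forces load at least $k/2>c$. So one string serves at most a $(1-2^{-k})^G$ fraction of all selections, and hence $B\ge G2^{-k}$.

If $G\ge1$, this gives $B\ge m2^{-2k-1}\ge m2^{-4c-3}$. If $G=0$, the same bound follows from $B\ge1$. Together with $c\ge1$, we obtain $c=\Omega(\log(2+m/B))$. □

*Proof of Theorem 2.3.* For the lower bound, take a permutation $\sigma$ of $M$, and let job $t$ be a unit job with set $\{\sigma(t),\dots,\sigma(m)\}$. The only schedule of makespan 1 puts job $t$ on $\sigma(t)$. The first $t$ jobs depend only on $\sigma(1),\dots,\sigma(t-1)$. So, once the string and the coins are fixed, the algorithm attains makespan 1 for at most one $\sigma$. A $c$-competitive scheme must attain it with probability at least $2-c$ for every $\sigma$. Hence $2^B\ge(2-c)\,m!$.

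For the upper bound, Lemma 3.5 with $V=\mathrm{OPT}$ lets us assume that there is a schedule of makespan at most 1. Call a job *long* if its size in this schedule exceeds $\epsilon^2$. There are at most $m/\epsilon^2$ long jobs. Move every long job with $\min_ip_{i,j}\le\epsilon^3/m$ to its fastest machine. It stops being long, and no load grows by more than $\epsilon$.

At most $m^2/\epsilon^3$ jobs have $\min_ip_{i,j}>\epsilon^3/m$. For each remaining long job, the prediction lists its arrival rank among these jobs and its machine. This takes $O_\epsilon(m\log m)$ bits.

For each $i$, the prediction also gives the least positive multiple $u_i$ of $\epsilon$ that bounds the load of the unlisted jobs on $i$. With sizes $p_{i,j}/u_i$, the unlisted jobs form a $(1,\epsilon)$-feasible instance. Lemma 3.4(a) assigns them with true loads at most $(1+O(\epsilon))u_i$. The makespan is $1+O(\epsilon)$, and we choose $\epsilon$ small in terms of $c$. □

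## 5. Stateless Scheme with $O\left(\frac{m\log\log m}{c}\right)$ Bits: Proof of Theorem 2.4

Scale so that $T=1$, let $x^*$ witness feasibility, and let $M_j=\{i:p_{i,j}\le1\}$.

### 5.1. Sparse Weights of Low Precision

**Lemma 5.1.** *For $\epsilon\le1/5$ and $e^{3\epsilon}\le\Lambda\le\log m$, there is a fractional stateless scheme with loads at most $\Lambda$ and $O_\epsilon\left(\frac{m\log\log m}{\Lambda}\right)$ bits. It assigns each job $j$ within $M_j$.*

*Proof.* Let $\alpha=\lceil\epsilon^{-1}\ln m\rceil$ and $\beta_i=e^{\epsilon a_i/\alpha}$. Following Cohen and Panigrahi (2023), make $x_{i,j}$ proportional to $(\beta_ip_{i,j})^{-\alpha}$ over $i\in M_j$. Run Algorithm 1 with limit $\Lambda$. A raise of $a_i$ multiplies $L_i$ by at least $e^{-\epsilon}$ and lowers no other load. So $a_i>0$ implies $L_i\ge e^{-\epsilon}\Lambda$.

Fix $j$, and let $u_i=\beta_ip_{i,j}/\min_{i'\in M_j}\beta_{i'}p_{i',j}$ for $i\in M_j$. Since $\sum_iu_i^{-\alpha}\ge1$, Hölder's inequality gives
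$$\sum_iu_i^{1-\alpha}\le m^{1/\alpha}\Big(\sum_iu_i^{-\alpha}\Big)^{1-1/\alpha}\le e^\epsilon\sum_iu_i^{-\alpha}.$$
Therefore
$$\sum_i\beta_ip_{i,j}x_{i,j}\le e^\epsilon\min_{i\in M_j}\beta_ip_{i,j}\le e^\epsilon\sum_i\beta_ip_{i,j}x^*_{i,j}.$$
Summing over the jobs yields $\sum_i\beta_iL_i\le e^\epsilon\sum_i\beta_i$. It follows that
$$(e^{-2\epsilon}\Lambda-1)\sum_{i:\,a_i>0}\beta_i\le m.$$
So only $O_\epsilon(m/\Lambda)$ parameters are nonzero. Moreover $\beta_i\le m/\epsilon$, which means $a_i=O_\epsilon(\log^2m)$. We gap code the nonzero positions and write their values in binary. □

### 5.2. Stateless Rounding

We round the assignment $x$ of Lemma 5.1 in two regimes, which correspond to the two parts of Lemma 3.2 with $P=1$.

- **Regime (a):** $\epsilon\le1/5$, $\Lambda=e^{3\epsilon}$ and $\kappa=\kappa(\epsilon)$.
- **Regime (b):** $\epsilon=1$ and $2\le\Lambda=\kappa\le\log m$. Here Lemma 5.1 is applied with accuracy $1/5$.

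**Limited independence** Let $k=2\lceil10\log m\rceil$, $\delta=\frac{\epsilon^2}{2k}$ and $D=\lceil\frac{4k}{\epsilon\kappa}\rceil$. Let $q$ be the least power of two with $q\ge\max\{U(D+3),m^5\}$. The predictor draws a random polynomial of degree less than $k$ over $\mathbb F_q$ and includes it in the prediction. This costs $O_\epsilon(\log m\cdot\log(mU))$ bits. Evaluating it at distinct points gives each name $D+3$ uniform field elements, and all these elements are $k$-wise independent.

Every distribution over machines or bins that we sample has $O_\epsilon(m)\le\epsilon q/4$ outcomes. We allot at most $\lfloor(1+\epsilon/4)qy\rfloor$ field elements to an outcome of probability $y$. These bounds sum to at least $q$. So one field element yields a sample in which no probability grows by a factor of more than $1+\epsilon/4$.

Bellare and Rompel (1994) proved the following. If $k\ge4$ is even and $X$ is a sum of $k$-wise independent $[0,1]$ variables, with $\mathbb E X=\mu$, then
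$$\Pr[|X-\mu|\ge A]\le8\left(\frac{k\mu+k^2}{A^2}\right)^{k/2}.$$
Suppose instead that the variables lie in $[0,\frac{\eta\gamma}{2k}]$, where $0<\eta\le1$ and $\gamma>0$. After rescaling, a deviation of $\eta\mu+\gamma$ makes the base of the power at most $\frac18+\frac14$. Hence
$$\Pr[X>(1+\eta)\mathbb EX+\gamma]\le8m^{-10}.\tag{5}$$

**Light jobs** Job $j$ is *light* if $\sum_{i:\,p_{i,j}\le\delta}x_{i,j}\ge\frac1{1+\epsilon}$, and *heavy* otherwise. A light job goes to a machine sampled from $(x_{i,j})_i$ conditioned on $p_{i,j}\le\delta$. Let $L_i^{\rm light}$ be the fractional load of the light jobs on $i$. By (5), with probability $1-o(1)$ these jobs give every machine $i$ load at most $(1+\epsilon)^3L_i^{\rm light}+\epsilon$.

Each heavy job contributes at least $\epsilon\delta/2$ to $\sum_iL_i\le m\Lambda$. So the number of heavy jobs is $n_{\rm h}=O_\epsilon(m\log^2m)$.

**Heavy jobs** Apply Lemma 3.2 to the heavy jobs, obtaining $z$ and capacities $N_b$. Each heavy job samples $D+1$ bins from $(z_{b,j})_b$, numbered $0,\dots,D$. Sample 0 is its *default*.

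**Lemma 5.2.** *With probability at least $0.8$, some valid assignment puts every heavy job in one of its sampled bins and moves only $O_\epsilon(m/\kappa)$ jobs away from their defaults. It can be found in polynomial time.*

*Proof.* Let $X_b$ be the number of jobs with default $b$. Put $\nu_b'=\mathbb EX_b$ and $\eta=\epsilon/4$. Since $\nu_b'\le(1+\eta)\nu_b$, condition (3) gives
$$N_b\ge(1+2\eta)\nu_b'+\kappa r^2.$$

Spread each job evenly over its samples $1,\dots,D$. Apply (5), with parameters $2\eta$ and $\kappa$, to the $O_\epsilon(mn_{\rm h})$ bins of positive mass. With probability $1-o(1)$, this fractional assignment respects all capacities. By integrality of flows, a valid assignment to sampled bins then exists.

While some job is away from its default and that bin is not full, move the job back. Let $F$ be the set of full bins at the end. Every job whose default lies outside $F$ is now at its default. So at most $\sum_{b\in F}X_b$ jobs are moved. Also, all jobs located in $F$ have their default in $F$, so $\sum_{b\in F}N_b\le\sum_{b\in F}X_b$. Hence the number of moved jobs is at most
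$$\sum_{b\in F}X_b\le\frac1\eta\sum_b\big((1+\eta)X_b-N_b\big)^+.\tag{6}$$

Let $g_b=\eta\nu_b'+\kappa r^2$. Then $(1+\eta)X_b-N_b\le(1+\eta)(X_b-\nu_b')-g_b$. We have $(y-g)^+\le y^4/g^3$ for $g>0$, and 4-wise independence gives $\mathbb E(X_b-\nu_b')^4\le\nu_b'+3(\nu_b')^2$. So the term of $b$ on the right of (6) has expectation
$$O\left(\frac{\nu_b'+3(\nu_b')^2}{g_b^3}\right)=O_\epsilon\left(\frac1{g_b^2}+\frac1{g_b}\right)=O_\epsilon\left(\frac1{\kappa r^2}\right).$$
Sum over the bins and apply Markov's inequality. □

**Recording the moves** The last two field elements of a heavy job give it a *short fingerprint*, uniform in a range of size $\Theta(m\log^7m)$, and a *long fingerprint*, uniform in a range of size $\Theta(m^4)$. Both sizes are powers of two.

The long fingerprints are distinct with probability $1-o(1)$. The expected number of heavy jobs that share a short fingerprint with another heavy job is $O\big(n_{\rm h}^2/(m\log^7m)\big)=O_\epsilon(m/\log^3m)$. With probability at least $0.9$, the actual number is at most ten times this bound.

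The predictor redraws the polynomial until all the events above hold. It then writes two lists.

1. For each heavy job whose short fingerprint is shared, it writes the long fingerprint and the number of the sample to use. This takes $O_\epsilon(m/\log^2m)$ bits.
2. For each other moved job, it writes the short fingerprint and the sample number. With gap coding this takes $O_\epsilon\left(\frac m\kappa\log\log m\right)$ bits.

The rule looks up a heavy job in the first list and then in the second, and uses the default if it finds no entry. This reproduces the assignment of Lemma 5.2 from the job and the prediction alone.

In regime (a), the makespan is $2+O(\epsilon)$. Apart from the polynomial, the prediction has $O_\epsilon(m\log\log m)$ bits, including the machine descriptions. In regime (b), the makespan is at most $C\kappa$ for an absolute constant $C\ge1$, and the corresponding length is $O\left(\frac m\kappa\log\log m\right)$. We use (a), with $\epsilon$ rescaled, when $c<2C$, and (b) with $\kappa=c/C$ otherwise. This proves Theorem 2.4.

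### 5.3. Unforeseen Jobs

*Proof of Corollary 2.5.* Follow the rule whenever it returns a machine and the load placed there by the rule stays at most $cT$. Otherwise *divert* the job. A job of $J$ is diverted only if its machine has accepted a new job. So the diverted jobs have a schedule of makespan at most $T'=(c+1)T$ on a set $S$ of at most $2\Delta$ machines.

Let $\ell_i$ be the load of diverted jobs on machine $i$. Assign each diverted job so as to minimize $\Psi=\sum_i\big((3/2)^{\ell_i/T'}-1\big)$. Compare each choice with the schedule on $S$, and use $(3/2)^y-1\le y/2$ for $y\in[0,1]$. The final loads then satisfy
$$\Psi\le\frac12\sum_{i\in S}(3/2)^{\ell_i/T'}\le\frac12(\Psi+2\Delta).$$
So $\Psi\le2\Delta$, and every $\ell_i$ is at most $T'\log_{3/2}(2\Delta+1)$. □

## 6. $\Omega\left(\frac{m\log\log m}{c}\right)$ Lower Bound for Stateless Schemes: Proof of Theorem 2.6

Each machine receives one of roughly $\log m/\log\log m$ hidden labels, and machines with higher labels occur in far more jobs. When a rule is unsure about a machine's label, the machine's presence in a job suggests that its label is the highest plausible one. We show that most jobs therefore go to machines whose labels can be guessed. To balance the load, about $m/c$ machines must be of this kind, and each costs about $\log\log m$ bits.

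### 6.1. The Instance

Set
$$L=\left\lfloor\frac{\ln m}{10\ln\ln m}\right\rfloor,\quad K=4L+1,\quad d=\lceil m^{1/4}\rceil,\quad n=m^4,\quad T=\frac{3n}m.$$
Then $K^L\le m^{1/10}$. Give the machines independent uniform labels $\lambda_i\in[L]$.

To generate a *random job*, draw machines $I_1,\dots,I_d$ independently and uniformly. *Keep* each index $a\in[d]$ independently with probability $K^{\lambda_{I_a}-L}\ge m^{-1/10}$. The job is a unit job whose set $S$ consists of the kept machines, with $S=M$ if nothing is kept. The instance consists of $n$ random jobs named $1,\dots,n$, which are independent given $\lambda$.

**Claim 6.1.** *With probability $1-o(1)$ we have $\mathrm{OPT}\le T$.*

*Proof.* With probability $1-o(1)$, every label is carried by at least $\frac m{2L}$ machines. Fix such a $\lambda$. A job keeps no machine of a given label with probability at most $\big(1-\frac{m^{-1/10}}{2L}\big)^d\le e^{-m^{1/10}}$. So with probability $1-o(1)$, every job keeps machines of all labels.

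Let each job choose a uniform label, and then a uniform kept machine with that label if there is one. By symmetry within a label, a given machine is chosen with probability at most $2/m$. By Hoeffding's inequality, all loads are at most $3n/m$ with probability $1-o(1)$. □

Fix a stateless scheme of ratio $c$ with $B$ bits. We may assume $B\le m\log m$. Extend the predictor and the rule arbitrarily where they are undefined, so that the rule always returns a distribution on $S$. Let $\Pi$ be the prediction for the random instance.

For a string $\pi$, let $f_\pi(S)$ be the distribution returned for the set $S$, averaged over the $n$ names. Let $g_i(\pi,\lambda)$ be the probability that $f_\pi$ sends a fresh random job to machine $i$ when the labels are $\lambda$.

**Claim 6.2.** *With probability $1-o(1)$ we have $g_i(\Pi,\lambda)\le4c/m$ for every $i$.*

*Proof.* For fixed $\pi$ and $\lambda$, the load of $i$ is a sum of $n$ independent $[0,1]$ variables, with total mean $ng_i(\pi,\lambda)$. It falls below this mean by more than $n/m$ with probability at most $e^{-2m^2}$. Take a union bound over all $i$ and all $2^B$ strings. By Claim 6.1, the loads under $\Pi$ are at most $3cn/m$ with probability $1-o(1)$. Then $g_i(\Pi,\lambda)\le(3c+1)/m\le 4c/m$. □

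### 6.2. Making the Labels Nearly Independent

The prediction may correlate the labels in any way. We reveal a few labels to remove the correlations that a single job can see.

Let $i_1,i_2,\dots$ be uniform machines, independent of each other and of the instance. Define
$$Z_t=\big(\Pi,(i_s,\lambda_{i_s})_{s\le t}\big),\qquad e_t=H(\lambda_{i_{t+1}}\mid Z_t,i_{t+1}),$$
where $H$ is entropy in nats. By symmetry, and because conditioning reduces entropy, we have $\ln L\ge e_0\ge e_1\ge\dots\ge0$. So some $t\in\{0,d,\dots,(d^2-1)d\}$ satisfies $e_t-e_{t+d}\le\frac{\ln L}{d^2}$.

Fix this $t$ and write $Z=Z_t$. Let $\mu_i$ be the distribution of $\lambda_i$ given $Z$. Use $I=(I_1,\dots,I_d)=(i_{t+1},\dots,i_{t+d})$ as the machines drawn by a fresh job. We compare two experiments.

- In the *real* experiment, $\ell_a=\lambda_{I_a}$ for each $a\in[d]$.
- In the *ideal* experiment, given $(Z,I)$, the $\ell_a$ are drawn independently from the distributions $\mu_{I_a}$.

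**Lemma 6.3.** *The two distributions of $(Z,I,\ell)$ have total variation distance $o(1)$.*

*Proof.* By the chain rule, the relative entropy of the real distribution with respect to the ideal one is
$$\sum_{a=1}^dH(\lambda_{I_a}\mid Z,I)-H(\lambda_{I_1},\dots,\lambda_{I_d}\mid Z,I)=de_t-\sum_{a=0}^{d-1}e_{t+a}\le\frac{\ln L}d.$$
Apply Pinsker's inequality. □

### 6.3. Guessing the Labels

**Lemma 6.4.** *There is a vector $\hat\lambda\in[L]^M$, determined by $Z$, that agrees with $\lambda$ in at least $\frac m{16c}$ coordinates in expectation.*

*Proof.* Let $\tilde\mu_i$ be the distribution on $[L]$ with $\tilde\mu_i(v)$ proportional to $\mu_i(v)K^v$. Define
$$V_i=\left\{v:\tilde\mu_i(v)\ge\tfrac1{4L}\right\},\qquad\hat\lambda_i=\min V_i.$$
Clearly $\tilde\mu_i(V_i)\ge3/4$. Every $v$ satisfies $\tilde\mu_i(v)\le1\le4L\tilde\mu_i(\hat\lambda_i)$, so $\mu_i(v)\le4LK^{\hat\lambda_i-v}\mu_i(\hat\lambda_i)$. Summing over $v>\hat\lambda_i$ and using $K-1=4L$, we get
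$$\mu_i(V_i)\le2\mu_i(\hat\lambda_i).\tag{7}$$

Continue both experiments in the same way. Keep index $a$ with probability $K^{\ell_a-L}$, form $S$, and draw $i^*$ from $f_\Pi(S)$. With probability $1-o(1)$ some index is kept. In that case let $a^*$ be the first kept index with $I_{a^*}=i^*$.

In the ideal experiment, condition on $Z$, $I$ and the set of kept indices. By Bayes' rule, each kept $\ell_a$ has distribution $\tilde\mu_{I_a}$. The choice of $a^*$ uses no further information about $\ell$. So $\ell_{a^*}\in V_{i^*}$ with probability at least $3/4-o(1)$. By Lemma 6.3, the real experiment satisfies
$$\Pr[\lambda_{i^*}\in V_{i^*}]\ge\tfrac34-o(1).$$

In the real experiment, given $(Z,\lambda)$, we have $i^*=i$ with probability $g_i(\Pi,\lambda)$. Claim 6.2 therefore gives
$$\Pr[\lambda_{i^*}\in V_{i^*}]\le o(1)+\frac{4c}m\,\mathbb E\,\big|\{i:\lambda_i\in V_i\}\big|=o(1)+\frac{4c}m\,\mathbb E\sum_i\mu_i(V_i).$$
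Hence $\mathbb E\sum_i\mu_i(V_i)\ge\frac m{8c}$. By (7), the expected number of agreements is $\mathbb E\sum_i\mu_i(\hat\lambda_i)\ge\frac m{16c}$. □

*Proof of Theorem 2.6.* Let $Y$ be the number of agreements between $\hat\lambda$ and $\lambda$, and let $\theta=\ln(L/c)$. Since $c\le(\log m)^{1-\epsilon}$, we have $\theta\ge\frac\epsilon2\ln\ln m$.

Condition on $i_1,\dots,i_t$, which are independent of $\lambda$. Then $\hat\lambda$ is one of at most $2^BL^t$ fixed vectors. The number of agreements of a fixed vector with $\lambda$ is binomial with parameters $m$ and $1/L$. Its moment generating function at $\theta$ is at most $\exp(me^\theta/L)=e^{m/c}$. By Lemma 6.4 and Jensen's inequality,
$$\frac{\theta m}{16c}\le\theta\,\mathbb EY\le\ln\mathbb Ee^{\theta Y}\le B\ln2+t\ln L+\frac mc.$$
Since $t<d^3=O(m^{3/4})$, it follows that $B=\Omega_\epsilon\left(\frac{m\log\log m}c\right)$. □
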